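# On the length of the transfinite Newton method for set-valued maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The damped Newton method for a Lipschitzian, metrically regular set-valued map on $R^n$ may converge to a point that is not a solution, and can then be restarted transfinitely. We show that with exact line search, possibly with a linear penalty on the step, no run is longer than $\omega^N$, where the integer $N$ is bounded by the size of a spherical code. For fixed dimension and penalty, as the condition number tends to infinity, the best exponent is asymptotic to the maximal size of this code if $n\ge3$, and to one half of it if $n=2$. Bi-Lipschitz systems of equations attain the same order of growth.

*Key words:* Newton's method, Set-valued maps, Metric regularity, Transfinite iteration, Spherical codes

*MSC:* 49J53, 65K15, 52C17, 03E10

## 1. Introduction

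Dias and Smirnov [5] solve the inclusion $0\in F(x)$, where $F:R^n\rightrightarrows R^m$, by the iteration

$$x^{k+1}=x^k+t^k\bar x^k,\qquad -v^k\in DF(x^k,v^k)(\bar x^k).$$

Here $v^k$ is an element of $F(x^k)$ of least norm and $DF$ is the contingent derivative. If $F$ is Lipschitzian and metrically regular, the direction $\bar x^k$ exists and reduces the residual $d(0,F(x))$. Still, the iterates may jam, that is, converge to a point that is not a solution. In the proof of [5, Theorem 3.1] the method is therefore restarted from this limit, then from limits of limits, and so on through the countable ordinals.

We ask how many of these ordinals are needed. The question requires a line search, since needlessly short steps give runs of any countable length even for $F(x)=\{x\}$. We use the exact line search proposed in [5, (22)], and allow a penalty on the step with a coefficient $\sigma\in[0,1[$. The original rule is $\sigma=0$. For $\sigma>0$ all the required limits exist, so the process always ends at a solution.

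Let $\kappa$ be the product of the Lipschitz constant and the modulus of metric regularity, both assumed global. Put

$$\theta=\arcsin(1/\kappa)-\arcsin(\sigma/\kappa),\tag{1}$$

and let $A(n,\theta)$ be the maximal number of unit vectors in $R^n$ with pairwise angles at least $\theta$. We prove that no run is longer than $\omega^{A(n,\theta)-1}$. Thus, although $F$ is an arbitrary map of this class, jamming can be nested only to a finite depth. The exponent is asymptotically exact. If $\omega^{N_\sigma(n,\kappa)}$ is the least power of $\omega$ that bounds all runs, then for fixed $n$ and $\sigma$,

$$\lim_{\kappa\to\infty}\frac{N_\sigma(n,\kappa)}{A(n,\theta)}=\begin{cases}1,& n\ge3,\\ 1/2,& n=2.\end{cases}$$

For $n\ge 3$ the leading term of $N_\sigma(n,\kappa)$ therefore contains the density of the densest sphere packing in $R^{n-1}$. We do not determine the exact exponent for a given $\kappa$.

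Jamming itself is classical. See Wolfe [12] for nonsmooth steepest descent and Jarre and Toint [8] for Newton's method with line search. Convergence theorems for nonsmooth Newton methods exclude it by additional assumptions [6, 7, 10], or replace the line search by a path search [11]. Transfinite iterations are a familiar tool in fixed point theory [9], and Asarin and Maler [1] studied nested accumulation of switchings in piecewise constant dynamical systems. The closest result in spirit is due to Backman and Huynh [2], who showed that the restarted Ford–Fulkerson algorithm has worst-case length $\omega^{\Theta(|E|)}$ on networks with edge set $E$. The idea of measuring a restarted algorithm by an ordinal is taken from their work. Their exponent comes from a finite combinatorial structure, which is absent here. We know of no earlier bound below $\omega_1$ for the Newton process.

Section 2 defines the process. The upper bound is proved in Sec. 3 and improved for the plane in Sec. 4. In Sec. 5 we construct long polygonal lines. In Sec. 6 they are realized as Newton trajectories, for a single inequality and for a square system of equations.

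## 2. Newton nets and spherical codes

The norm is Euclidean, $B_n$ is the closed unit ball, $S^{n-1}$ is its boundary, and $\angle$ denotes the angle between vectors. Recall that $w\in DF(x,v)(\bar x)$ if there are $t_j\downarrow0$ and $(\bar x_j,w_j)\to(\bar x,w)$ with $v+t_jw_j\in F(x+t_j\bar x_j)$.

We consider maps with nonempty closed values that satisfy the following hypotheses.

**(H1)** $F(x_1)\subset F(x_2)+L\|x_1-x_2\|B_m$ for all $x_1,x_2$.

**(H2)** $d(x,F^{-1}(v))\le\mu\, d(v,F(x))$ for all $x,v$.

Put $\kappa=L\mu$, where we may assume $\kappa\ge1$. The function $r(x)=\mu\,d(0,F(x))$ is $\kappa$-Lipschitzian.

Let $r(x)>0$. As in [5, (10)], a *Newton direction* at $x$ is a vector $\bar x$ such that $-v\in DF(x,v)(\bar x)$ and $\|\bar x\|\le\mu\|v\|$ for some least-norm element $v$ of $F(x)$. The next lemma restates Lemmas 3.2 and 3.3 of [5].

**Lemma 2.1.** *If $r(x)>0$, a Newton direction at $x$ exists. Every such direction $\bar x$ satisfies, with $e=\bar x/\|\bar x\|$,*

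$$\|\bar x\|\ge r(x)/\kappa,\qquad \liminf_{s\downarrow0}s^{-1}\big(r(x+se)-r(x)\big)\le-1.\tag{2}$$

*Proof.* By (H2) there are $x_j\in F^{-1}((1-t_j)v)$ with $\|x_j-x\|\le\mu t_j\|v\|$, where $t_j\downarrow0$. Any cluster point of $(x_j-x)/t_j$ is a Newton direction. Conversely, for a Newton direction (H1) gives $r(x+t_j\bar x)\le(1-t_j)r(x)+o(t_j)$ along some sequence $t_j\downarrow0$. Together with $\|\bar x\|\le r(x)$ this implies (2). □

Fix $\sigma\in[0,1[$. A *Newton step* from $x$ leads to $x+he$, where

$$h\ \text{ minimizes }\ s\mapsto r(x+se)+\sigma s\ \text{ on }\ [0,\|\bar x\|].\tag{3}$$

The choices of $v$, $\bar x$ and $h$ are otherwise arbitrary. A *Newton net of length $\lambda$* is a family $(x^\alpha)_{\alpha\le\lambda}$ with two properties:

1. For $\alpha<\lambda$ we have $r(x^\alpha)>0$, and $x^{\alpha+1}=x^\alpha+h^\alpha e^\alpha$ is obtained by a Newton step with a direction $\bar x^\alpha$.
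2. For every limit ordinal $\alpha\le\lambda$ we have $x^\alpha=\lim_{\beta\uparrow\alpha}x^\beta$.

By (2), $h^\alpha>0$. Transfinite induction gives

$$r(x^\alpha)+\sigma\|x^\alpha-x^\beta\|<r(x^\beta),\qquad \beta<\alpha.\tag{4}$$

If $\sigma>0$, this yields the Cauchy property at every limit stage, so the process continues until it reaches a solution. If $\sigma=0$, it may also stop because a limit does not exist.

We denote by $N_\sigma(n,\kappa)$ the least integer $N$ such that no Newton net is longer than $\omega^N$, for any $m$ and any $F$ satisfying (H1) and (H2) with $L\mu=\kappa$. It is finite by Theorem 3.1 below.

The *rank* $k(\alpha)$ of an ordinal $0<\alpha<\omega^\omega$ is the last exponent in its Cantor normal form, and $k(0)=0$. An ordinal of rank $k\ge1$ is the limit of an increasing sequence of ordinals of rank $k-1$. Only ordinals below $\omega^\omega$ will be needed.

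Let $M(K,d)$ be the maximal number of points of $K$ at mutual distances at least $d$. Let $\Delta_j$ be the maximal density of a packing of equal balls in $R^j$. If $n\ge 2$ and $K$ is $S^{n-1}$ or a closed region in it with smooth boundary, then [3]

$$\lim_{d\downarrow0}d^{\,n-1}M(K,d)=\frac{2^{n-1}\Delta_{n-1}|K|}{|B_{n-1}|},\tag{5}$$

where $|\cdot|$ is the $(n-1)$-dimensional measure. Note that $A(n,\theta)=M(S^{n-1},2\sin(\theta/2))$, and that $\theta\sim(1-\sigma)/\kappa$ as $\kappa\to\infty$.

## 3. The length of Newton nets

Each further level of jamming requires a new direction, separated from the directions used at the lower levels. This gives the basic estimate.

**Theorem 3.1.** *Under (H1) and (H2), no Newton net is longer than $\omega^{A(n,\theta)-1}$. If $\sigma>0$, the process reaches a solution by this stage from every initial point.*

We need two lemmas.

**Lemma 3.2.** *Let $e$ be a normalized Newton direction at $x$. Let $e'$ be a unit vector such that $r(x+se')+\sigma s\ge r(x)$ for all small $s\ge0$. Then $\angle(e,e')\ge\theta$.*

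*Proof.* Take $s_j\downarrow0$ realizing the lower limit in (2). For $c\ge0$ and large $j$,

$$-\sigma cs_j\le r(x+cs_je')-r(x)\le -s_j+o(s_j)+\kappa s_j\|ce'-e\|.$$

Hence $\kappa\|ce'-e\|+\sigma c\ge1$. Put $\psi=\angle(e,e')$ and $\chi=\arcsin(\sigma/\kappa)$, and suppose that $\psi<\theta$. For $c=\cos(\psi+\chi)/\cos\chi$ we have $\|ce'-e\|=\sin\psi/\cos\chi$. Therefore

$$\kappa\|ce'-e\|+\sigma c=\kappa\sin(\psi+\chi)<1,$$

a contradiction. □

For a limit ordinal $\alpha<\lambda$, let $C(\alpha)$ be the set of cluster points of $e^\beta$ as $\beta\uparrow\alpha$.

**Lemma 3.3.** *Let $\alpha<\lambda$ be a limit ordinal. Then $\angle(e^\alpha,e')\ge\theta$ for all $e'\in C(\alpha)$. Moreover, $\angle(e^\beta,e^{\beta+1})\ge\theta$ for all sufficiently large $\beta<\alpha$.*

*Proof.* By (2) and (4), $\|\bar x^\beta\|\ge r(x^\alpha)/\kappa>0$ for $\beta<\alpha$. Thus (3) gives

$$r(x^\beta+se^\beta)+\sigma s\ge r(x^{\beta+1}),\qquad 0\le s\le r(x^\alpha)/\kappa.$$

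Pass to the limit along a sequence with $e^\beta\to e'$ and apply Lemma 3.2 at $x^\alpha$. This proves the first assertion.

Since $h^\beta\to0$, the minimizer in (3) is eventually interior. Lemma 3.2 then applies at $x^{\beta+1}$ with $e'=e^\beta$. □

*Proof of Theorem 3.1.* We show that if $\alpha<\lambda$ has rank $k\ge1$, then $C(\alpha)$ contains $k+1$ vectors with pairwise angles at least $\theta$.

For $k=1$, take a cluster point of the pairs $(e^\beta,e^{\beta+1})$. For $k\ge2$, take $\alpha_i\uparrow\alpha$ of rank $k-1$. By induction and Lemma 3.3, each set $C(\alpha_i)\cup\{e^{\alpha_i}\}$ contains $k+1$ such vectors. Along a subsequence they converge to $k+1$ vectors of $C(\alpha)$.

Adding $e^\alpha$, we obtain $k+2\le A(n,\theta)$. Hence the ordinal $\omega^{A(n,\theta)-1}$ cannot be smaller than $\lambda$. The last assertion follows because for $\sigma>0$ the process stops only at a solution. □

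## 4. Newton nets in the plane

For $n=2$ we have $A(2,\theta)=\lfloor2\pi/\theta\rfloor$. However, the segments already searched act as barriers, and they confine the directions counted above to a half circle.

**Theorem 4.1.** *If $n=2$, then under (H1) and (H2) no Newton net is longer than $\omega^{\lfloor\pi/\theta\rfloor+2}$.*

Fix $\sigma'\in\,]\sigma,1[$. For $\beta<\lambda$ put

$$W^\beta=[x^\beta,x^\beta+\bar x^\beta],\qquad U^\beta=\{y\mid r(y)+\sigma'\|y-x^\beta\|<r(x^\beta)\}.$$

The set $U^\beta$ is open. By (2) it contains points $x^\beta+se^\beta$ with arbitrarily small $s>0$. From (3) we have $r(y)+\sigma\|y-x^{\beta+1}\|\ge r(x^{\beta+1})$ for $y\in W^\beta$. Combining this with (4), we get

$$r(y)+\sigma\|y-x^\alpha\|\ge r(x^\alpha),\qquad y\in W^\beta,\ \ \beta<\alpha<\lambda,\tag{6}$$

with strict inequality if $\beta+1<\alpha$. Thus $W^\beta\cap U^\alpha=\emptyset$, and $x^\alpha\notin W^\beta$ if $\beta+1<\alpha$. In particular $e^{\beta+1}\ne-e^\beta$.

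When $e^{\beta+1}\ne e^\beta$, let $I^\beta$ be the shorter closed arc of $S^1$ joining these vectors, and consider the sector

$$\Sigma^\beta=x^{\beta+1}+\operatorname{cone}I^\beta.$$

Convergence of arcs means convergence of their endpoints, listed counterclockwise.

Fix a limit ordinal $\alpha<\lambda$. Put

$$R=\frac{r(x^\alpha)}{4\kappa},\qquad Q=x^\alpha+RB_2,\qquad c=\frac{(\sigma'-\sigma)R}{2(\kappa+\sigma)}.$$

Choose $\beta_0<\alpha$ so that $\|x^\beta-x^\alpha\|\le R/2$ and $\angle(e^\beta,e^{\beta+1})\ge\theta$ for $\beta_0\le\beta<\alpha$. We call the ordinals in $[\beta_0,\alpha]$ *late*. The segments $W^\beta$, $\beta<\alpha$, have length at least $4R$. Hence, for late $\beta<\alpha$,

$$\partial\Sigma^\beta\cap(x^\alpha+2RB_2)\subset W^\beta\cup W^{\beta+1}.\tag{7}$$

**Lemma 4.2.** *Let $\alpha'$ be late and $y\in U^{\alpha'}\cap\operatorname{int}Q$. There is $z\in\partial Q$ such that, for every late $\beta$ with $\beta+1<\alpha'$,*

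$$d(z,\partial\Sigma^\beta)\ge c,\qquad y\in\Sigma^\beta\iff z\in\Sigma^\beta.$$

*Proof.* Suppose that the component of $U^{\alpha'}$ containing $y$ lies in $Q$. The function $r+\sigma'\|\cdot-x^{\alpha'}\|$ equals $r(x^{\alpha'})$ on the boundary of this component and is smaller inside. So it has a local minimum there. Since $r>0$ on $Q$ and $\sigma'<1$, this contradicts Lemma 2.1.

Thus a path in $U^{\alpha'}\cap Q$ joins $y$ to some $z\in\partial Q$. By (6) and (7) this path does not meet $\partial\Sigma^\beta$, which proves the equivalence.

If $y'\in W^\beta\cup W^{\beta+1}$, then (6) gives

$$\kappa\|z-y'\|\ge r(y')-r(z)\ge(\sigma'-\sigma)\|z-x^{\alpha'}\|-\sigma\|z-y'\|,$$

so $\|z-y'\|\ge c$. By (7), the remaining points of $\partial\Sigma^\beta$ are at distance at least $R>c$ from $z$. □

We say that an arc $I$ is *attached* to $\alpha$ if there are late $\beta_i\uparrow\alpha$ such that $I^{\beta_i}\to I$ and $x^\alpha\in\Sigma^{\beta_i}$ for all $i$. Such an arc has length at most $\pi$. By (6) and (7), $x^\alpha$ is then an interior point of each $\Sigma^{\beta_i}$.

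**Lemma 4.3.**

1. *If $I$ is attached to $\alpha$, then $e^\alpha\in I$.*
2. *Let $\beta_i\uparrow\alpha$, $\ \beta_i+1<\alpha_i\le\alpha$, $\ y_i\in U^{\alpha_i}\cap\Sigma^{\beta_i}$, and $y_i\to x^\alpha$. Then every subsequential limit of the arcs $I^{\beta_i}$ is attached to $\alpha$.*

*Proof.* In both cases we may assume that $I^{\beta_i}\to I$. Each $\Sigma^{\beta_i}$ is an intersection of two half-planes, whose normals converge and whose boundaries pass through $x^{\beta_i+1}\to x^\alpha$. So there is $i_0$ such that, for $i,j\ge i_0$, any point of $\partial Q\cap\Sigma^{\beta_i}$ at distance at least $c$ from $\partial\Sigma^{\beta_i}$ belongs to $\Sigma^{\beta_j}$. By Lemma 4.2,

$$y\in\Sigma^{\beta_i}\iff y\in\Sigma^{\beta_j},\tag{8}$$

whenever $i,j\ge i_0$, $\ \max\{\beta_i,\beta_j\}+1<\alpha'\le\alpha$, and $y\in U^{\alpha'}\cap\operatorname{int}Q$.

For the first assertion, choose $s>0$ such that $y=x^\alpha+se^\alpha$ lies in $U^\alpha\cap\Sigma^{\beta_{i_0}}\cap\operatorname{int}Q$. By (8), $y\in\Sigma^{\beta_j}$ for all $j\ge i_0$. In the limit we get $e^\alpha\in I$.

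For the second, fix $i\ge i_0$. By (8), $y_j\in\Sigma^{\beta_i}$ for all large $j$. Hence $x^\alpha\in\Sigma^{\beta_i}$. □

*Proof of Theorem 4.1.* We show that if $\alpha<\lambda$ has rank $k\ge1$, then some arc attached to $\alpha$ contains $k$ points of $C(\alpha)\cup\{e^\alpha\}$ with pairwise angles at least $\theta$.

Let $k=1$, so that the ordinals preceding $\alpha$ end with an ordinary sequence. By Lemma 4.3(1) it suffices to find an attached arc. There are two cases.

*The sign of $\det(e^\beta,e^{\beta+1})$ changes infinitely often along this sequence.* Suppose it changes between $\beta$ and $\beta+1$. Then $e^{\beta+2}$ and $e^\beta$ lie on the same side of the line spanned by $e^{\beta+1}$. Hence $x^{\beta+2}+se^{\beta+2}\in\Sigma^\beta$ for small $s>0$. Apply Lemma 4.3(2) to these ordinals $\beta_i$, with $\alpha_i=\beta_i+2$.

*The sign is eventually constant.* Then the directions rotate monotonically by angles at least $\theta$, so every unit vector belongs to infinitely many of the arcs $I^\beta$. Take $y_i\in U^\alpha\cap\operatorname{int}Q$ with $y_i\to x^\alpha$, and let $z_i$ be given by Lemma 4.2. Choose late $\beta_i\uparrow\alpha$ such that

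$$(z_i-x^\alpha)/R\in I^{\beta_i},\qquad \|x^{\beta_i+1}-x^\alpha\|<c.$$

Then $d(z_i,\Sigma^{\beta_i})<c$. By Lemma 4.2, $z_i\in\Sigma^{\beta_i}$, and so $y_i\in\Sigma^{\beta_i}$. Apply Lemma 4.3(2) with $\alpha_i=\alpha$.

Now let $k\ge2$. Take $\alpha_i\uparrow\alpha$ of rank $k-1$, and arcs $I_i$ given by the induction hypothesis. Choose $\beta_i\in\,]\alpha_{i-1},\alpha_i[$ such that $I^{\beta_i}$ is within $1/i$ of $I_i$ and $x^{\alpha_i}\in\operatorname{int}\Sigma^{\beta_i}$. Then choose $y_i\in U^{\alpha_i}\cap\Sigma^{\beta_i}$ within $1/i$ of $x^{\alpha_i}$.

By Lemma 4.3(2), a subsequence of $I_i$ converges to an arc $I$ attached to $\alpha$. This arc contains the limits of the $k-1$ selected points, which belong to $C(\alpha)$. It also contains $e^\alpha$. Lemma 3.3 completes the induction.

Since $I$ has length at most $\pi$, we obtain $(k-1)\theta\le\pi$. Hence $\omega^{\lfloor\pi/\theta\rfloor+2}$ cannot be smaller than $\lambda$. □

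## 5. Polygonal lines with prescribed directions

We now construct a polygonal line whose edges, when prolonged, stay away from the rest of the line. Cone conditions on curves also occur in the theory of self-contracted curves [4], although the condition used here is different.

Let $n\ge2$ and $0<\eta<\pi/2$. Put

$$a=(1,0,\dots,0),\qquad w_\pm=(\cos\eta,\pm\sin\eta,0,\dots,0),\qquad u=\tfrac12(w_++w_-)=a\cos\eta.$$

For $n\ge3$, let $\Omega$ be the set of unit vectors outside the plane spanned by $w_+$ and $w_-$. For $n=2$, let $\Omega=\{p\in S^1\mid0<\angle(p,a)<\eta\}$.

**Theorem 5.1.** *Fix $\eta$, $\sigma$, a compact set $K\subset\Omega$ and $\epsilon>0$. Let $\kappa$ be sufficiently large, and let $p_0,\dots,p_{N-1}\in K$, $N\ge1$, satisfy*

$$\|p_i-p_j\|\ge(1+\epsilon)(1-\sigma)/\kappa,\qquad i\ne j.$$

*Then there are a continuous strictly increasing family $(\tau_\alpha)_{\alpha\le\omega^N}$, with $\tau_0=0$ and $\tau_{\omega^N}=1$, and a 1-Lipschitzian curve $\gamma:[0,\infty[\,\to R^n$, with $\gamma(0)=0$, having the following properties. On $[\tau_\alpha,\tau_{\alpha+1}]$ the curve has a constant velocity $e^\alpha\in\{w_+,w_-,p_0,\dots,p_{N-1}\}$, on $[1,\infty[$ it has velocity $u$, and*

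$$\kappa\|\gamma(s')-\gamma(s)\|\ge2(s'-s),\qquad 0\le s<s',\tag{9}$$

$$\kappa\|\gamma(\tau_{\alpha+1})+he^\alpha-\gamma(s')\|+\sigma h>s'-\tau_{\alpha+1},\qquad h\ge0,\ \ s'>\tau_{\alpha+1}.\tag{10}$$

Number the vectors so that $\angle(p_0,a)\ge\angle(p_1,a)\ge\cdots$. For each $i$ choose $w(i)\in\{w_+,w_-\}$ with $\langle p_i,w(i)-u\rangle\le0$. For a unit vector $e$ put

$$q_e(z)=\min_{h\ge0}\big(\kappa\|he-z\|+\sigma h\big).$$

This function of $z$ is continuous and positively homogeneous.

**Lemma 5.2.** *For sufficiently large $\kappa$, depending only on $\eta,\sigma,K,\epsilon$, the following inequalities hold for all $i$ and $j$:*

(a) $\kappa\|z\|>2$ *for* $z\in\operatorname{co}\{w_+,w_-,p_j\}$;

(b) $q_{w_\pm}(z)>1$ *for* $z\in\operatorname{co}\{w_\mp,u,p_j\}$;

(c) $q_{p_i}(z)>1$ *for* $z\in\operatorname{co}\{u,w(i)\}$;

(d) $q_{p_i}(z)>1$ *for* $z\in\operatorname{co}\{u,p_j\}$, *provided $i<j$.*

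*Proof.* By the definition of $\Omega$, the set in (a) misses the origin, and the set in (b) misses the ray spanned by $w_\pm$. The set in (c) misses the ray spanned by $p_i$. Indeed, if $hp_i=u+\nu(w(i)-u)$ with $h,\nu\ge0$, then the scalar product with $w(i)-u$ gives $\nu=0$, whereas $p_i$ is not parallel to $u$. By compactness of $K$, the corresponding distances have a positive lower bound depending only on $\eta$ and $K$. This proves (a)–(c).

To prove (d), suppose that $z=(1-\nu)u+\nu p_j$, $0\le\nu\le1$, satisfies $q_{p_i}(z)\le1$. The constants in the estimates below depend only on the fixed data. The norm $\|z\|$ is bounded away from zero, so $\psi=\angle(z,p_i)=O(1/\kappa)$. Writing $\phi(\cdot)=\angle(\cdot,a)$, we have

$$\phi(z)\le\phi(p_j)\le\phi(p_i)\le\phi(z)+\psi.\tag{11}$$

The component of $z$ orthogonal to $p_j$ has length

$$(1-\nu)\cos\eta\,\sin\phi(p_j)=\|z\|\sin\big(\phi(p_j)-\phi(z)\big)=O(1/\kappa).$$

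Since $\sin\phi$ is bounded away from zero on $K$, it follows that $1-\nu=O(1/\kappa)$ and $\|z\|=1+O(1/\kappa)$.

For unit vectors $p=a\cos\phi+\zeta\sin\phi$ and $p'=a\cos\phi'+\zeta'\sin\phi'$, where $\zeta,\zeta'$ are unit vectors orthogonal to $a$, we have

$$\|p-p'\|^2=4\sin^2\frac{\phi-\phi'}2+\sin\phi\,\sin\phi'\,\|\zeta-\zeta'\|^2.$$

Take $p=p_i$ and replace $p'=p_j$ by $z/\|z\|$. This does not change $\zeta'$. By (11), the first term does not decrease and the second is multiplied by $1+O(1/\kappa)$. Therefore

$$\kappa\psi\ge(1+\epsilon)(1-\sigma)-O(1/\kappa).$$

By the Cauchy–Schwarz inequality,

$$\kappa\|hp_i-z\|\ge\sigma(\|z\|\cos\psi-h)+\sqrt{\kappa^2-\sigma^2}\,\|z\|\sin\psi.$$

Hence $q_{p_i}(z)\ge\sigma+(1+\epsilon)(1-\sigma)-O(1/\kappa)$. This exceeds $1$ for large $\kappa$, a contradiction. □

*Proof of Theorem 5.1.* Lemma 5.2 involves finitely many compact sets. Choose $\delta\in\,]0,1/2[$ so that its inequalities remain true within distance $7\delta$ of these sets.

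*Construction.* Take a continuous strictly increasing family $(s_\alpha)_{\alpha\le\omega^N}$ with $s_0=0$ and $s_{\omega^N}=1$, and put $J_\alpha=[s_\alpha,s_{\alpha+1}]$. For $\alpha<\omega^N$ choose $\ell_\alpha>0$ such that

$$\ell_\alpha\le\delta(s_{\alpha+1}-s_\alpha),\tag{12}$$

$$\ell_\alpha\le\delta(s_\alpha-s_\beta)\quad\text{whenever }\beta<\alpha\text{ and }k(\beta)\ge k(\alpha).\tag{13}$$

This is possible: if $\alpha=\alpha'+\omega^{k(\alpha)}$, then all ordinals strictly between $\alpha'$ and $\alpha$ have rank less than $k(\alpha)$.

On $[s_\alpha,s_\alpha+\ell_\alpha]$ let the velocity be $p_{k(\alpha)}$. We call this edge the *spoke* of $J_\alpha$. Divide the rest of $J_\alpha$ into an even number of equal intervals of length at most $\delta\ell_\alpha$. On them let the velocity alternate between $w_+$ and $w_-$, starting with $w(k(\alpha))$. This *zigzag* has mean velocity $u$. On $J_{\omega^N}:=[1,\infty[$ let the velocity be $u$.

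Define $\gamma$ by integrating the velocity. Each $J_\alpha$, $\alpha<\omega^N$, contains finitely many edges. So the endpoints of the edges, together with $1$, form a closed well-ordered set of type $\omega^N+1$. We enumerate it as $(\tau_\alpha)$.

Let $s<s'$, with $s\in J_\beta$, $s'\in J_\alpha$ and $\beta\le\alpha$. Put

$$T=s'-s,\qquad z=(\gamma(s')-\gamma(s))/T.$$

By (12), the spokes with indices strictly between $\beta$ and $\alpha$ last at most $\delta T$ in total. Replacing their velocities by $u$ changes $z$ by at most $2\delta$. If $\alpha=\omega^N$, the vector $p_{k(\alpha)}$ is to be omitted below.

*Proof of (9).* If $\alpha=\beta$, then $z\in\operatorname{co}\{w_+,w_-,p_{k(\alpha)}\}$. Let $\alpha>\beta$. If the spoke of $J_\beta$ meets $]s,s'[$, then $T\ge(s_{\beta+1}-s_\beta)/2$, and so $\ell_\beta\le2\delta T$. Thus $z$ is within $6\delta$ of the same convex hull. In both cases (a) applies.

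*Proof of (10).* Let $s$ be the right endpoint of an edge with velocity $e$ contained in $J_\beta$. We must show that $q_e(z)>1$.

First let $\alpha=\beta$. After $s$ the velocities alternate over equal intervals, and the first of them is used at least as long as the other. Hence $z\in\operatorname{co}\{u,w_\mp\}$ if $e=w_\pm$, and $z\in\operatorname{co}\{u,w(k(\beta))\}$ if the edge is the spoke. Apply (b) or (c).

Now let $\alpha>\beta$. The part of the zigzag of $J_\alpha$ traversed before $s'$ deviates from uniform motion with velocity $u$ by at most $\delta\ell_\alpha$. This part is present only if $\ell_\alpha\le T$. So replacing it by uniform motion changes $z$ by at most $\delta$. There remain three cases.

- If $e=w_\pm$, the rest of the zigzag of $J_\beta$ consists of pairs of edges with mean velocity $u$, possibly preceded by one edge with velocity $w_\mp$. Thus $z$ is within $3\delta$ of $\operatorname{co}\{w_\mp,u,p_{k(\alpha)}\}$, and (b) applies.
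- If the edge is the spoke, $\alpha<\omega^N$ and $k(\alpha)>k(\beta)$, then $z$ is within $3\delta$ of $\operatorname{co}\{u,p_{k(\alpha)}\}$, and (d) applies.
- If the edge is the spoke, and either $\alpha=\omega^N$ or $k(\alpha)\le k(\beta)$, then the spoke of $J_\alpha$ is absent or short. Indeed, (12) gives $T\ge(s_\alpha-s_\beta)/2$, and then (13) gives $\ell_\alpha\le2\delta T$. Thus $\|z-u\|\le7\delta$, and (c) applies. □

## 6. Inequalities and systems of equations

A single Lipschitzian inequality suffices to attain the upper bounds asymptotically. In the examples the method has no choice, either of the direction or of the step.

**Theorem 6.1.** *Fix $n\ge2$ and $\sigma\in[0,1[$. As $\kappa\to\infty$,*

$$N_\sigma(n,\kappa)\sim C_n\Big(\frac{\kappa}{1-\sigma}\Big)^{n-1},\qquad C_2=\pi,\qquad C_n=\frac{2^{n-1}\Delta_{n-1}|S^{n-1}|}{|B_{n-1}|}\quad(n\ge3).$$

*The lower bound is attained by maps $F(x)=\{v\in R\mid\varphi(x)\le v\}$ for which the Newton process starting at the origin is unique and ends at a solution.*

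*Proof.* The upper bounds follow from Theorems 3.1 and 4.1 and from (5). For the lower bound, take the curve of Theorem 5.1 and define $\varphi$ by the usual Lipschitz extension formula,

$$\varphi(x)=\min_{s\ge0}\big(1-s+\kappa\|x-\gamma(s)\|\big).\tag{14}$$

By (9) the minimum is attained and $\varphi(\gamma(s))=1-s$. The function $\varphi$ is $\kappa$-Lipschitzian, so (H1) holds with $L=\kappa$.

*Metric regularity.* Let $c=\varphi(x)-v>0$. Let $s$ be a minimizer in (14), and put $d=\|x-\gamma(s)\|$. If $c\le d$, move $x$ by the distance $c$ towards $\gamma(s)$. If $c>d$, take the point $\gamma(s+c-d)$. In both cases we get a point within distance $c$ of $x$ at which $\varphi\le v$. Hence (H2) holds with $\mu=1$, and $r=\max\{\varphi,0\}$.

*The direction.* Let $x=\gamma(\tau_\alpha)$ with $\alpha<\omega^N$, and put $v=1-\tau_\alpha$. Let $\bar x$ be a Newton direction at $x$. Then $\|\bar x\|\le v$, and

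$$\varphi(x+t_j\bar x)\le v-t_jv+o(t_j)$$

for some $t_j\downarrow0$. Let $s_j$ be a minimizer in (14) at $x+t_j\bar x$. For large $j$ the value of $\varphi$ at this point is less than $v$. This forces $s_j>\tau_\alpha$, and then (9) gives $s_j-\tau_\alpha<\kappa t_j\|\bar x\|$.

Thus $s_j<\tau_{\alpha+1}$ eventually, and we may assume that $(s_j-\tau_\alpha)/t_j\to c$. In the limit we obtain

$$v+\kappa\|\bar x-ce^\alpha\|\le c.$$

On the other hand, $c\le v+\|\bar x-ce^\alpha\|$. Since $\kappa>1$, it follows that $\bar x=ve^\alpha$.

*The step.* Along the edge, the function in (3) decreases at the rate $1-\sigma$. Beyond the edge, for $h>0$,

$$\varphi(\gamma(\tau_{\alpha+1})+he^\alpha)+\sigma h>1-\tau_{\alpha+1}.$$

This follows from (10) if the minimizer in (14) exceeds $\tau_{\alpha+1}$, and is immediate otherwise. The length of the edge is at most $v=\|\bar x\|$. Hence the step ends exactly at $\gamma(\tau_{\alpha+1})$.

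By transfinite induction, $x^\alpha=\gamma(\tau_\alpha)$ for all $\alpha\le\omega^N$, and a solution is first reached at stage $\omega^N$. Therefore, for large $\kappa$,

$$N_\sigma(n,\kappa)\ge M\big(K,(1+\epsilon)(1-\sigma)/\kappa\big).$$

Apply (5) and let $\epsilon\downarrow0$. For $n\ge3$ the complement of $\Omega$ in the sphere has measure zero, so $|K|$ can be taken arbitrarily close to $|S^{n-1}|$. For $n=2$, let $\eta\uparrow\pi/2$; then $|K|$ can be taken arbitrarily close to $\pi$. □

**Example.** For the original rule $\sigma=0$ we get $N_0(2,\kappa)\sim\pi\kappa$. Since $\Delta_2=\pi/\sqrt{12}$, we also get $N_0(3,\kappa)\sim8\pi\kappa^2/\sqrt3$.

Long nets also occur for the Newton method in its usual setting of $n$ equations in $n$ unknowns. Here we obtain the order of growth, but not the leading constant.

**Theorem 6.2.** *For every $n\ge2$ there is $c_n>0$ with the following property. For all sufficiently large $\kappa$ there is a homeomorphism $f:R^n\to R^n$ such that $F(x)=\{f(x)\}$ satisfies (H1) and (H2) with $L=\kappa/3$ and $\mu=3$, and, for every $\sigma\in[0,1[$, the Newton process starting at the origin is unique and first solves $f(x)=0$ at stage $\omega^N$, where $N\ge c_n\kappa^{n-1}$.*

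*Proof.* Apply Theorem 5.1 with $\kappa'=\kappa/9$ in place of $\kappa$, with penalty $0$, and with $\eta=\pi/4$ and $\epsilon=1$. Take for $K$ a closed cap in $\Omega$ on which $\angle(\cdot,a)\le\pi/4$. By (5) we can achieve $N\ge c_n\kappa^{n-1}$.

All velocities make an angle at most $\pi/4$ with $a$. Hence

$$\gamma(s)=(\xi(s),g(\xi(s))),$$

where $\xi$ is strictly increasing, unbounded and 1-Lipschitzian, and $g:R\to R^{n-1}$ is 1-Lipschitzian. We put $g=0$ on the negative half-line. For $(x_1,y)\in R\times R^{n-1}$ define

$$f(x_1,y)=\big(\xi(1)-x_1+\kappa'\|y-g(x_1)\|,\ \ \kappa'(y-g(x_1))\big).$$

This map is Lipschitzian with constant $1+2\kappa'\le\kappa/3$. Its inverse sends $(v_1,z)$ to the point

$$x_1=\xi(1)-v_1+\|z\|,\qquad y=g(x_1)+z/\kappa',$$

and is Lipschitzian with constant $2+1/\kappa'\le3$. This gives (H1) and (H2).

Let $x=\gamma(\tau_\alpha)$ and $v=f(x)=(\xi(1)-\xi(\tau_\alpha),0)$. For small $t>0$ we have $f^{-1}((1-t)v)=x+t\bar x$, where

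$$\bar x=\|v\|\,e^\alpha/\langle e^\alpha,a\rangle.$$

Since $f^{-1}$ is Lipschitzian, $\bar x$ is the only Newton direction. The edge is no longer than $\|\bar x\|$. Along it, the function in (3) decreases at the rate $3\langle e^\alpha,a\rangle-\sigma>0$.

Now let $x'=\gamma(\tau_{\alpha+1})+he^\alpha$ with $h>0$. Choose $s'>\tau_{\alpha+1}$ so that $\gamma(s')$ has the same first coordinate as $x'$. By (10),

$$\|f(x')\|\ge\xi(1)-\xi(s')+\kappa'\|x'-\gamma(s')\|>\xi(1)-\xi(s')+s'-\tau_{\alpha+1}\ge\xi(1)-\xi(\tau_{\alpha+1}).$$

The last expression equals $\|f(\gamma(\tau_{\alpha+1}))\|$. Hence the step ends exactly at $\gamma(\tau_{\alpha+1})$, and the net has length $\omega^N$. □
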